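# Upper Class Tests for Oscillation Moduli of the Uniform Empirical Process Without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\omega_n(a)$ be the oscillation modulus of the uniform empirical process. For arbitrary sequences $0<a_n\le\frac14$ and $x_n\ge1$ we give an explicit series that decides whether $P(n^{1/2}\omega_n(a_n)>x_n\text{ i.o.})$ is 0 or 1. Neither sequence need be monotone or regular in any other way. If also $a_n\ge\varepsilon n^{-1}\log n$, the test gives the almost sure upper envelope of $\omega_n(a_n)$, on the large deviation scale, down to a term of order $\log\log\log n$. The envelope involves a covering number of the sequence $\{a_n\}$. This sharpens the upper limits found by Mason, Shorack and Wellner. The test comes from an estimate, exact up to constants depending only on $d$, of the probability that the empirical process on boxes of volume at most $\frac12$ in $[0,1]^d$ crosses a boundary depending arbitrarily on the box and the sample size.

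## 1. Introduction

Let $N_n(C)$ count those of the independent uniform $(0,1)$ variables $\xi_1,\dots,\xi_n$ that fall in an interval $C=(s,t]\subset[0,1]$. Write $U_n(C)=n^{-1/2}(N_n(C)-n|C|)$, and put
$$\omega_n(a)=\sup_{|C|\le a}|U_n(C)|,\qquad \omega_n^+(a)=\sup_{|C|\le a}U_n(C).$$
Iterated logarithms are written $\log_2$ and $\log_3$.

Stute [16] proved that $\omega_n(a_n)\sim(2a_n\log(1/a_n))^{1/2}$ a.s. when $a_n\searrow0$, $na_n\nearrow\infty$, $\log(1/a_n)/\log_2n\to\infty$ and $\log(1/a_n)=o(na_n)$. Mason, Shorack and Wellner [12, Theorem 1] treated three ranges outside these conditions. Let $h(u)=u\log u-u+1$, and for $c>0$ let $\beta_c>1$ solve $h(\beta_c)=1/c$. For $a_n=cn^{-1}\log n$ they obtained
$$n^{1/2}\omega_n(a_n)/\log n\to c(\beta_c-1)\quad\text{a.s.}\tag{1}$$
For $a_n=c_nn^{-1}\log n$, with $c_n\to0$ and $\log(1/c_n)=o(\log n)$, they obtained
$$\limsup_{n\to\infty}\frac{n^{1/2}\log(1/c_n)}{\log n}\,\omega_n(a_n)\le2\quad\text{a.s.}\tag{2}$$
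For $a_n=(\log n)^{-c}$ they showed that
$$\frac{\omega_n^2(a_n)}{2a_n\log_2n}\ \text{ has a.s. lower limit }c\text{ and upper limit }1+c,\tag{3}$$
and that this ratio tends to $c$ in probability.

Functional versions in these ranges are due to Deheuvels and Mason [7] and Deheuvels [4, 5], and rates of clustering to Berthet [2]. Einmahl and Ruymgaart [8] considered several dimensions, and Varron [17] uniformity in the bandwidth. Finer results are available for related objects. Examples are the exact Erdős–Rényi rates of Deheuvels, Devroye and Lynch [6] and the integral tests for Brownian increments in [3, 14].

Two papers come closest to ours in allowing irregular index sets. Qualls [15] gave an integral test for stationary Gaussian processes along an arbitrary sequence of times, with a monotone boundary. Khoshnevisan, Levin and Méndez-Hernández [9] showed that an Ornstein–Uhlenbeck process exceeds a level $z>1$ on a closed set in $[0,1]$ with a probability comparable to the normal tail times the packing number of the set at scale $z^{-2}$. They also derived a test for monotone boundaries for dynamical Gaussian walks. The idea of measuring the index set at a resolution set by the level goes back to such work.

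In this paper we characterize the upper class of $\omega_n(a_n)$ for every sequence $a_n\le\frac14$. We know of no earlier test that leaves both the interval lengths and the thresholds arbitrary. Section 2 gives the test and the resulting refinements of (1), (2) and the upper limit in (3). Section 3 treats boundaries that also depend on the length and position of the interval, which covers the Lipschitz-$\frac12$ modulus of [12], and extends the test to boxes. The main inequality is proved in Sect. 4.

## 2. Strong Limit Theorems for the Oscillation Modulus Along Arbitrary Sequences

We write $K$ and $\kappa$ for positive constants that may change from line to line, and $\asymp$ for equality up to such constants. Let
$$H(u,a)=u\log\frac ua+(1-u)\log\frac{1-u}{1-a}\quad(0\le u\le1),$$
with $H=\infty$ for other $u$.

A *triple* is $(n,a,k)$ with $n\ge1$, $0<a\le\frac12$, $k\in\{0,\dots,n\}$ and $k\ne na$. To it we attach
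$$\mu=na,\quad x=|k-\mu|,\quad\sigma=\operatorname{sgn}(k-\mu),\quad I=nH(k/n,a),\quad J=1+\frac{x^2}{\mu+x},$$
and the tail probability $p=P(\sigma(N-\mu)\ge x)$, where $N$ is binomial $(n,a)$. The triple is *singular* if $k=1>\mu$. Its *level* is the integer $j$ with $2^j\le J<2^{j+1}$, and its *class* is
$$(\sigma,\ j,\ \lfloor2^j\log n\rfloor,\ \lfloor2^j\log a\rfloor).$$
For a nonnegative function $f$ on a set $\mathscr T$ of triples, let
$$\Sigma^*(f;\mathscr T)=\sum_{\text{classes }Q}\ \sup_{Q\cap\mathscr T}f,$$
an empty supremum being 0. This sum is subadditive in $\mathscr T$. It changes by at most a bounded factor if, in forming the classes, $J$ is multiplied by a factor $\asymp1$ or $a$ by $e^{O(1/J)}$. Indeed, each old class then meets boundedly many new ones, and conversely.

Given $a_n$ and $x_n$, put $k_n=\lfloor na_n+x_n\rfloor$. The *principal triples* are
$$(n,\ a_n,\ k_n+1)\quad\text{and}\quad(n,\ (k_n-x_n)/n,\ k_n),\qquad n\ge1,$$
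where we omit those whose second entry is not positive or whose third entry exceeds $n$. Let $\mathscr P$ be the set of these, and define the *weight*
$$w=a^{-1}J^{1/2}e^{-I}.$$

**Theorem 1.** *Let $0<a_n\le\frac14$ and $x_n\ge1$ be arbitrary. Then*
$$P(n^{1/2}\omega_n(a_n)>x_n\text{ i.o.})=\begin{cases}0&\text{if }\Sigma^*(w;\mathscr P)<\infty,\\1&\text{if }\Sigma^*(w;\mathscr P)=\infty.\end{cases}\tag{4}$$
*The same holds for $\omega_n^+$.*

The assumption $x_n\ge1$ costs nothing, since $n^{1/2}\omega_n^+(a)\ge1$ a.s.

To describe the envelope, let $\lambda_n=\log(1/a_n)+\log_2n$ for $n\ge3$. Give $n$ the *mark*
$$(j,\ \lfloor2^j\log n\rfloor,\ \lfloor2^j\log a_n\rfloor),\qquad\text{where }2^j\le\lambda_n<2^{j+1}.$$
Let $M_n$ be the number of different marks of the integers $3,\dots,n$, and put
$$T_n=nH(a_n+n^{-1/2}\omega_n(a_n),\,a_n).$$

**Theorem 2.** *Let $0<a_n\le\frac14$ be any sequence with $\liminf na_n/\log n>0$. Then*
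$$\limsup_{n\to\infty}\frac{T_n-\log(M_n\lambda_n^{1/2}/a_n)}{\log_3n}=1\quad\text{a.s.}\tag{5}$$
*If also $a_n\to0$, then $T_n-\log(1/a_n)-\frac12\log_2(1/a_n)$ is bounded in probability.*

**Theorem 3.** (I) *If $a_n=cn^{-1}\log n$ with $0<c<\infty$, then*
$$\limsup_{n\to\infty}\frac{(\log\beta_c)\{n^{1/2}\omega_n(a_n)-c(\beta_c-1)\log n\}-\frac32\log_2n}{\log_3n}=1\quad\text{a.s.}\tag{6}$$

(II) *If $a_n=c_nn^{-1}\log n$, where $c_n>0$ is bounded and $\theta_n=\log(2+1/c_n)=o(\log n)$, then*
$$n^{1/2}\omega_n(a_n)=c_n(\beta_{c_n}-1)\log n+O(1+\theta_n^{-1}\log_2n)\quad\text{a.s.}\tag{7}$$
*In particular (1) holds, and when $c_n\to0$ the sequence in (2) converges to 1 a.s.*

(III) *If $a_n=(\log n)^{-c}$ with $0<c<\infty$, then*
$$\limsup_{n\to\infty}\frac{\omega_n^2(a_n)/(2a_n)-(1+c)\log_2n}{\log_3n}=\frac52\quad\text{a.s.},\tag{8}$$
*while $\omega_n^2(a_n)/(2a_n)=c\log_2n+\frac12\log_3n+O_P(1)$.*

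The proofs use the binomial estimates B1–B6 of the appendix and one inequality, which is proved in Sect. 3.

**Inequality 1.** Let $\mathscr T$ be any set of nonsingular triples and $V=\Sigma^*(Jp/a;\mathscr T)$. Let $P_{\mathscr T}$ be the probability that $\sigma(N_n(C)-\mu)\ge x$ for some $(n,a,k)\in\mathscr T$ and some interval $C$ of length $a$. Then, with absolute constants,
$$\kappa\min(1,V)\le P_{\mathscr T}\le KV,\qquad1-P_{\mathscr T}\le KV^{-1/2}.$$

*Proof of Theorem 1.* Principal triples have $k\ge2$, so none is singular.

Suppose first that the series diverges. It still diverges when restricted to $n\ge m$, and $w\le KJp/a$ by B4. By Inequality 1, almost surely there are principal triples with arbitrarily large $n$ for which some interval $C$ of length $a$ has $N_n(C)\ge k$. For a triple of the first kind this gives $N_n(C)-n|C|>x_n$. For one of the second kind it gives $N_n(C)-n|C|\ge x_n$. The inequality becomes strict when $C$ is shortened slightly from the left, which can be done without losing a point.

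Now suppose that the series converges. By the Glivenko–Cantelli theorem we may discard all $n$ with $x_n>n/10$. The event $n^{1/2}\omega_n(a_n)>x_n$ is the event of Inequality 1 for the triples
$$(n,a,\lfloor na+x_n\rfloor+1)\quad\text{and}\quad(n,a,\lceil na-x_n\rceil-1),\qquad0<a\le a_n,$$
the latter being present only if $na>x_n$. For given $n$ and $a$ the two values of $J$ differ by at most 1, and by B5 the second value of $p$ is at most $K$ times the first. So we need only consider the former triples, which we call *children*. For $n\ge3$ they have $2\le k\le3n/4$, and $Jp/a\le Kw$ by B4.

The *parent* of a child $(n,a,k)$ is the first principal triple of index $n$ if $k=k_n+1$, and the second if $k\le k_n$. Write $b,I_0,J_0,w_0$ for the values of $a,I,J,w$ at the parent. Then $a\le b$. Both values of $x$ lie in $[x_n,x_n+1]$, so
$$\kappa J_0\le J\le KJ_0\,b/a.\tag{9}$$
We claim that for large $m$, and any set $Q$ of parents with $n\ge m$ lying in one class,
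$$\Sigma^*(w;\text{ children of }Q)\le K\max_Qw.\tag{10}$$
Summing (10) over the classes and using Inequality 1 then bounds the probability of an exceedance with $n\ge m$ by a tail of the convergent series. This will finish the proof.

Let $j$ be the level of $Q$, and sort the children by $i=\lfloor2^j\log(b/a)\rfloor\ge0$. We may treat two cases separately.

*Case 1: $na_n>\frac12$.* A class contains only finitely many principal triples, so their weights tend to 0. Hence $I\to\infty$ along the triples of the first kind. Since $\mu>\frac12$, B2 gives $I\le Kx^2/\mu\le KJ^2$, so $J\to\infty$ along them too. The value of $J$ for the second triple is at least that for the first, minus 1. Thus $j$ is as large as we please once $m$ is large.

We have
$$I\ge I_0+\kappa J_0\log(b/a).$$
If $k=k_n+1$, this follows by integrating the first part of B6. If $k\le k_n$, it follows from $I\ge nH(a+x_n/n,a)$ and the second part of B6. With (9) we get
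$$w\le Kw_0\exp(\tfrac32i2^{-j}-\kappa i).$$
For given $i$, the values of $\log n$ and $\log a$ lie in intervals of length $2^{1-j}$. By (9), these children therefore occupy at most $K\exp(2i2^{-j})$ classes. Summation over $i$ gives (10) for large $j$.

*Case 2: $na_n\le\frac12$.* Here $k\ge\lfloor x_n\rfloor+1\ge k_n$, so child and parent have the same $k$. Also $J\asymp J_0\asymp k$. By B6, $I-I_0\ge(k-\frac12)\log(b/a)$. Since $k\ge2$,
$$w\le Kw_0(a/b)^{k-3/2}\le Kw_0(a/b)^{k/4}\le Kw_0e^{-\kappa i}.$$
For given $i$ there are boundedly many classes, and (10) follows again. $\square$

*Proof of Theorem 2.* In this proof and the next, constants may depend on the sequence. Integers with the same mark have logarithms within 1 of each other. Also $\lambda_n$ and $\log(1/a_n)$ are $O(\log n)$. Hence
$$\kappa\log n\le M_n\le K(\log n)^4,$$
and so $\log_2M_n\sim\log_3n$.

Fix $s>0$, and for large $n$ define $x_n>0$ by
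$$nH(a_n+x_n/n,a_n)=t_n:=\log(M_n\lambda_n^{1/2}/a_n)+s\log_2M_n.$$
Then $T_n>t_n$ exactly when $n^{1/2}\omega_n(a_n)>x_n$. We have $t_n\asymp\lambda_n\le Kna_n$. So B2 gives $x_n\asymp(na_n\lambda_n)^{1/2}$, whence $\kappa\lambda_n\le x_n\le Kna_n$ and $x_n=o(n)$.

For both principal triples, $x$ and $\mu$ are within 1 of $x_n$ and $na_n$. These are relative changes of order $1/\lambda_n$. Using B3, we find
$$I=t_n+O(1),\qquad J\asymp\lambda_n,\qquad a=a_ne^{O(1/\lambda_n)},\qquad w\asymp M_n^{-1}(\log M_n)^{-s}.\tag{11}$$
We may therefore replace classes by marks in the series (4). The $m$-th new mark first appears when $M_n=m$, and the last expression in (11) is nonincreasing in $n$. So the series behaves like $\sum m^{-1}(\log m)^{-s}$. This converges exactly when $s>1$, which proves (5).

For the last assertion, let $L_n=\log(1/a_n)\to\infty$ and take $t_n=L_n+\frac12\log L_n+s$ with $s$ real. The same calculation gives $J\asymp L_n$ and $w\asymp e^{-s}$ for large $n$, with constants free of $s$. Apply Inequality 1 and (10) to the single index $n$. This gives $P(T_n>t_n)\le Ke^{-s}$ and $P(T_n\le t_n)\le Ke^{s/2}$ for large $n$. $\square$

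*Proof of Theorem 3.* If eventually $a_n\searrow$ and $na_n\nearrow$, then $\lambda_n$ increases and $\log a_n$ moves no faster than $\log n$. A stretch of integers on which $j$ is constant and $\log n$ increases by $\ell$ thus carries $\asymp1+2^j\ell$ marks. Consequently
$$M_n\asymp\sum_{3\le m\le n}\lambda_m/m.\tag{12}$$

In (I) this gives $M_n\asymp(\log n)^2$, and so
$$\log(M_n\lambda_n^{1/2}/a_n)=\log n+\tfrac32\log_2n+O(1).$$
For $x=c(\beta_c-1)\log n+y$ with $y=O(\log_2n)$, B2 and Taylor's formula give
$$nH(a_n+x/n,a_n)=\log n+y\log\beta_c+o(1).$$
Hence (5) becomes (6).

In (III), $M_n\asymp\log n\,\log_2n$, and so
$$\log(M_n\lambda_n^{1/2}/a_n)=(1+c)\log_2n+\tfrac32\log_3n+O(1).$$
By B3, $nH(a_n+x/n,a_n)=x^2/(2na_n)+o(1)$ when $x^2=O(na_n\log_2n)$. Both assertions now follow from Theorem 2.

It remains to prove (II). Let $\mu_n=na_n$ and $G(y)=\mu_nh(1+y/\mu_n)$ for $y>0$. The root of $G(z_n)=\log n$ is $z_n=c_n(\beta_{c_n}-1)\log n$. On the range where $\frac12\le G(y)/\log n\le2$ we have
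$$G'(y)=\log(1+y/\mu_n)\asymp\theta_n,\qquad y\asymp\theta_n^{-1}\log n\to\infty.$$
Define $y_n$ and $y_n'$ by
$$G(y_n)=\log(1/a_n)+6\log_2n,\qquad G(y_n')=\log(1/a_n)-3\log_2n.$$
Since $\log(1/a_n)=\log n+O(\log_2n+\theta_n)$, both are within $O(1+\theta_n^{-1}\log_2n)$ of $z_n$.

Apply Theorem 1 with $x_n=\lceil y_n\rceil$. The second principal triple has $\mu=\lfloor\mu_n\rfloor$ when it is present. So both triples have $n^{-2}\le a_n/2\le a\le a_n$ and $J\le K\log n$. By B2, and because $\mu h(1+x/\mu)$ decreases in $\mu$, they also have $I\ge G(y_n)$. Thus $w\le K(\log n)^{-11/2}$. The indices $e^i\le n<e^{i+1}$ account for at most $Ki^3$ classes, so the series converges. Hence $n^{1/2}\omega_n(a_n)\le y_n+1$ eventually, a.s.

Finally let $k=\lfloor\mu_n+y_n'\rfloor$. By B2 and B4, an interval of length $a_n$ contains at least $k$ points with probability at least $\kappa a_n(\log n)^{5/2}$. Mallows [11] showed that multinomial counts satisfy $P(\nu_i\le m_i\text{ for all }i)\le\prod P(\nu_i\le m_i)$. So the probability that each of $\lfloor1/a_n\rfloor$ disjoint such intervals has fewer than $k$ points is at most $\exp(-\kappa(\log n)^{5/2})$. This is summable, and hence $n^{1/2}\omega_n(a_n)\ge y_n'-1$ eventually, a.s.

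This proves (7). The error term is $o(z_n)$, and $c(\beta_c-1)\sim1/\log(1/c)$ as $c\to0$, which gives the last assertion. $\square$

*Remark 1.* The covering number in (5) cannot be replaced by the sum in (12). Take $a_n=c_nn^{-1}\log n$ with
$$c_n=c\{1+(\log n)^{-\gamma}\sin n^{1/2}\},\qquad0<\gamma\le1.$$
While $\log n$ advances by $1/\log n$, the value of $\log a_n$ sweeps an interval of length $\asymp(\log n)^{-\gamma}$ in steps of size $O(n^{-1/2})$. Hence $M_n\asymp(\log n)^{3-\gamma}$, and
$$\log(M_n\lambda_n^{1/2}/a_n)=\log n+(\tfrac52-\gamma)\log_2n+O(1).$$
Although $c_n\to c$, the coefficient $\frac32$ of the regular case can thus be replaced by any number in $[\frac32,\frac52)$.

*Remark 2.* We do not give a lower class test, and we do not refine the lower limit in (3). Nor do we claim novelty for the first order constant 1 in (II); see [5] for that range.

## 3. Strong Limit Theorems for Arbitrary Boundaries

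In this section and the next the $\xi_i$ are uniform on $[0,1]^d$, and constants depend only on $d$. A *box* is a product $C=C_1\times\dots\times C_d$ of intervals $(s,t]\subset[0,1]$, and $|C|$ is its volume. If $(n,|C|,k)$ is a triple, we call
$$A=\{\sigma(N_n(C)-\mu)\ge x\}$$
an *exceedance*. It inherits the attributes of its triple, so that $P(A)=p$. Every nonempty event $\{U_n(C)>r\}$ or $\{-U_n(C)>r\}$ with $r\ge0$ and $0<|C|\le\frac12$ is an exceedance. A family of exceedances is thus a boundary depending in any manner on $n$, on $C$ and on the sign.

The *$j$-address* of an interval $(s,t]$ with $2^l\le t-s<2^{l+1}$ is $(l,\lfloor2^{j-l}s\rfloor,\lfloor2^{j-l}t\rfloor)$. The *cell* of a nonsingular exceedance of level $j$ consists of $\sigma$, $j$, and the $j$-addresses of $(0,n],C_1,\dots,C_d$.

For a family $\mathscr F$ of exceedances, let $G_i$ be the union of the boxes of its singular members with $n\ge i$. By Lebesgue's density theorem, $G_i$ differs from its interior by a null set. Define
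$$\Sigma(\mathscr F)=\sum_{\text{cells }Q}\ \sup_{A\in Q\cap\mathscr F}P(A)+\sum_{i\ge1}|G_i|.$$
Let $\mathscr F_m$ consist of the members with $n\ge m$. For uncountable families, the statements below hold for both inner and outer probability.

**Theorem 4.** *Let $\mathscr F$ be any family of exceedances. The probability that members of $\mathscr F$ occur for infinitely many $n$ is 0 if $\Sigma(\mathscr F_m)<\infty$ for some $m$, and is 1 otherwise.*

**Inequality 2.** For every family $\mathscr F$ of exceedances, with $\Sigma=\Sigma(\mathscr F)$,
$$\kappa\min(1,\Sigma)\le P\Big(\bigcup_{A\in\mathscr F}A\Big)\le K\Sigma,\qquad1-P\Big(\bigcup_{A\in\mathscr F}A\Big)\le K\Sigma^{-1/2}.$$

The proof is in the appendix.

*Proof of Theorem 4.* If every $\Sigma(\mathscr F_m)$ is infinite, then for each $m$ some member of $\mathscr F_m$ occurs a.s. Otherwise $\Sigma(\mathscr F_m)\to0$ by dominated convergence, because $n$ is bounded on each cell and $|G_i|\to0$. Now use the upper bound of Inequality 2. $\square$

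*Proof of Inequality 1.* Take $d=1$, and let $\mathscr F$ contain the exceedances of all triples in $\mathscr T$ at all positions. Within a cell of level $j$, both $\log n$ and $\log a$ vary by $O(2^{-j})$. So a cell meets boundedly many classes. The exceedances of one class lie in at most $K2^j/a$ cells, and the translates of a single one visit at least $2^j/(2a)$ cells. Hence $\Sigma(\mathscr F)\asymp V$, and Inequality 2 applies. $\square$

*Remark 3.* For $d=1$ the restriction $|C|\le\frac12$ can be removed. If $\frac12<|C|<1$, then $U_n(C)=-U_n(C^c)$, and the rotation $u\mapsto u+\frac12\pmod1$ turns $C^c$ into an interval shorter than $\frac12$. Apply Theorem 4 separately to the short and the long intervals. This gives an upper class test for
$$\sup_{|C|\ge a_n}|U_n(C)|/q_n(C)$$
with arbitrary $a_n$, positive weights $q_n$ and nonnegative thresholds. The choice $q_n(C)=|C|^{1/2}$ is the Lipschitz-$\frac12$ modulus.

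*Remark 4.* The increments of the empirical process of a sample from any distribution function $F$ on the line can be represented as $U_n((F(s),F(t)])$. Theorem 4 and Remark 3 therefore also determine the upper class of its oscillation modulus, with no assumption on $F$.

## 4. Appendix

We begin with the binomial estimates. Let $N$ be binomial $(n,a)$, and put $S=\sigma(N-\mu)$ and $I_\sigma(y)=nH(a+\sigma y/n,a)$, so that $I=I_\sigma(x)$. Let $\Phi$ be the standard normal distribution function and
$$\Psi(t)=1-\Phi(\sqrt{2t})\asymp(1+t)^{-1/2}e^{-t}.$$
Zubkov and Serov [19], completing work of Alfers and Dinges [1], proved inequalities which imply that
$$\Phi(\zeta_k)\le P(N\le k)\le\Phi(\zeta_{k+1})\qquad(0\le k<n,\ 0<a<1),$$
where $\zeta_k=\operatorname{sgn}(k-na)(2nH(k/n,a))^{1/2}$. Together with Chernoff's bound this gives B1.

**B1.** $\kappa e^{-2I}\le\Psi(I)\le p$. Moreover, for every $0<a<1$, $P(S\ge y)\le e^{-I_\sigma(y)}$ if $y\ge0$, and $P(S\ge y)\le\Psi(I_\sigma(y-1))$ if $y\ge1$.

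**B2.** $0\le I-\mu h(1+\sigma x/\mu)\le x^2/(n-\mu)$. Also $I\asymp x\log(1+x/\mu)$ and $I\ge(J-1)/2$. These hold for nonintegral $k$ as well.

The difference in B2 equals $(n-\mu)h(1-\sigma x/(n-\mu))$, and $h(1+u)\le u^2$. For the rest, use $n-\mu\ge\max(\mu,x)$ and $\log(1+u)\ge u/(1+u)$. Use also that $h(1+u)$ lies between $\frac12u\log(1+u)$ and $u\log(1+u)$ for $u\ge0$, and that $h(1-u)\ge u^2/2$ for $0\le u\le1$.

**B3.** By Taylor's formula,
$$I_\sigma(y)=y^2\int_0^1(1-v)\Big\{\frac1{\mu+\sigma vy}+\frac1{n-\mu-\sigma vy}\Big\}dv.$$
Hence, on a range where the two denominators are comparable to $\mu$ and to $n$, relative changes of order $\delta$ in $y$, $\mu$ and $n-\mu$ cause a relative change $O(\delta)$ in $I_\sigma(y)$.

**B4.** If $\sigma=+$, then $p\ge\kappa J^{-1/2}e^{-I}$. If also $k\le3n/4$, then $p\le KJ^{-1/2}e^{-I}$.

For $x<\mu$ the lower bound follows from B1 and B2. For $x\ge\mu$ we have $J\asymp k$, and Stirling's formula gives $P(N=k)\ge\kappa k^{-1/2}e^{-I}$. If $k\le3n/4$, it also gives $P(N=k)\le Kk^{-1/2}e^{-I}$. From $k$ onward, successive binomial probabilities have ratio at most $\mu/k$. So $p\le Kk^{1/2}x^{-1}e^{-I}$, which we combine with $p\le e^{-I}$.

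**B5.** If $a\le\frac14$ and $y\ge1$, then $P(N<\mu-y)\le KP(N>\mu+y)$.

We may assume $y<\mu$. Comparing second derivatives shows that $I_-\ge I_+$. By B1 the left side is then at most $\Psi(I_+(y-1))$, and $P(N>\mu+y)\ge\Psi(I_+(y+1))$. Finally, $I_+'\le\log9$ on $[0,2\mu]$.

**B6.** For fixed $n$ and $k>na$,
$$-a\,\partial_a\{nH(k/n,a)\}=x/(1-a)\ge x\ge J-1.$$
For fixed $n$ and $0<y\le n/10$, and $a\le\frac14$,
$$-a\,\partial_aI_+(y)\ge\kappa y^2/(\mu+y).$$

For the second part put $u=y/n$ and $q=a+v\le0.35$. Then
$$-a\,\partial_aH(a+u,a)=a\int_0^u\frac{(u-v)(1-2q)}{q^2(1-q)^2}\,dv\ge\frac{0.3\,au}2\int_0^{u/2}\frac{dv}{(a+v)^2}\ge\frac{0.3\,u^2}{4(a+u)}.$$

The lower bounds in Inequality 2 rest on a correlation inequality. Its proof uses the canonical expansion of a bivariate law (Lancaster [10]) and the standard interpretation of such expansions by resampling (see O'Donnell [13]).

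**Inequality 3.** Let $A$ and $B$ be nonsingular exceedances based on $N_n(C)$ and $N_m(D)$. Let $\rho$ be the correlation of these counts, $r=|\rho|$, and $\pi=(P(A)P(B))^{1/2}$. Then for $0<\varepsilon\le1$,

(a) $\quad P(A\cap B)\le(1+\varepsilon)\pi^2+K\varepsilon^{-1}r^2\pi$,

(b) $\quad P(A\cap B)\le K\pi\exp\{-\kappa(1-r)(J_A+J_B)\}$.

*Proof.* Let $a=|C|$, $b=|D|$ and $n\le m$. Then $\rho=\gamma(n/m)^{1/2}$, where
$$\gamma=\frac{|C\cap D|-ab}{\{a(1-a)b(1-b)\}^{1/2}}.$$
Put $\chi=(1_C-a)/(a(1-a))^{1/2}$ and
$$e_l=\binom nl^{-1/2}\sum_{i_1<\dots<i_l\le n}\chi(\xi_{i_1})\cdots\chi(\xi_{i_l}),\qquad0\le l\le n.$$
These form an orthonormal basis of the functions of $N_n(C)$. Define $e_l'$ likewise from $m$ and $D$. Then $Ee_le_{l'}'=0$ for $l\ne l'$, and
$$|Ee_le_l'|=|\gamma|^l\Big\{\binom nl\Big/\binom ml\Big\}^{1/2}\le r^l.$$
With $\hat A_l=E1_Ae_l$ and $\hat B_l=E1_Be_l'$, it follows that

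(c) $\quad P(A\cap B)\le\sum_l|\hat A_l\hat B_l|\,r^l.$

The term $l=0$ is $\pi^2$, and the terms $l\ge2$ add up to at most $r^2\pi$. For the term $l=1$ we show that $E1_Ae_1^4\le K$. If $\mu\ge1$, then $Ee_1^4\le5$. If $\mu<1$, nonsingularity gives $A\subset\{N\ne1\}$, where $N=N_n(C)$. Then $e_1^4\le4$ on $\{N=0\}$, while $e_1^4\le4N^4/\mu^2$ on $\{N\ge2\}$ and $E(N^4;N\ge2)\le K\mu^2$.

Hölder's inequality now gives $|\hat A_1|\le KP(A)^{3/4}$, and similarly for $B$. So the term $l=1$ is at most $Kr\pi^{3/2}\le\varepsilon\pi^2+K\varepsilon^{-1}r^2\pi$. This proves (a).

For (b), let $f_A(t)=\sum_l\hat A_l^2t^l/P(A)$, which is a probability generating function. Keep each $\xi_i$ with probability $t$, and otherwise replace it by an independent copy. If $A'$ is the event $A$ for the new sample, then $f_A(t)=P(A'\mid A)$.

Take $t=\frac16$ and $S=\sigma(N-\mu)$. By B1, B2 and convexity of $I_\sigma$,
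$$P(S\ge3x)\le e^{-3I}\le Ke^{-J/2}P(A).$$
Given an original sample with $x\le S<3x$, the new count is a sum of independent indicators with mean $\mu+\sigma S/6$. Its variance is at most $\mu+x/2$, and $A'$ requires a deviation of at least $x/2$. By Bernstein's inequality this has probability at most $\exp(-x^2/(8(\mu+x)))$. Thus $f_A(\frac16)\le Ke^{-J/8}$.

For $t=6^{-u}$ with $0\le u\le1$, Jensen's inequality gives $f_A(t)\le f_A(\frac16)^u$, and $u\ge(1-t)/\log6$. Since $f_A$ is increasing, $f_A(t)\le Ke^{-\kappa(1-t)J}$ on all of $[0,1]$. By the Cauchy–Schwarz inequality, the right side of (c) is at most $\pi(f_A(r)f_B(r))^{1/2}$. This proves (b). $\square$

*Proof of Inequality 2.* The union of the singular members is $\bigcup_i\{\xi_i\in G_i\}$. Its probability is $1-\prod(1-|G_i|)$, which obeys all three bounds with $\sum|G_i|$ in place of $\Sigma$. Either the singular or the nonsingular part accounts for at least half of $\Sigma$. So we may assume that $\mathscr F$ has no singular members.

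*The upper bound.* Fix a cell of level $j$ and put $\delta=10^{-4}2^{-j}$. Using finer addresses, split the cell into boundedly many parts, on each of which
$$n_-\le n\le n_+\le(1+\delta)n_-,\qquad C_-\subset C\subset C_+,\qquad|C_+|\le(1+\delta)|C_-|$$
for fixed integers $n_\pm$ and boxes $C_\pm$. Write $N_\pm=N_{n_\pm}(C_\pm)$ and $\mu_\pm=n_\pm|C_\pm|$. Divide each part into two groups, according as $x\ge\mu/10$ or not. It suffices to bound the probability of the union of a group by $KP(A_*)$ for one of its members $A_*$.

Suppose that $x\ge\mu/10$ and $\sigma=+$. Then $k\le242\cdot2^j$. Let $A_*$ have the least $k$, so that the union lies in $\{N_+\ge k\}$. Given this event, choose at random $k$ of the $N_+$ points. Their indices form a uniform $k$-subset of $\{1,\dots,n_+\}$, and their positions are uniform on $C_+$. The chance that one of them is not counted in $N_-$ is at most $2k\delta\le\frac12$. Hence
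$$P(N_+\ge k)\le2P(N_-\ge k)\le2P(A_*).$$

Suppose that $x\ge\mu/10$ and $\sigma=-$. Then $\mu_-\le242\cdot2^j$. Let $A_*$ have the greatest $k$, so that the union lies in $\{N_-\le k\}$. Given $N_-$, the mean of $N_+-N_-$ is at most $2(\mu_+-\mu_-)\le5\delta\mu_-\le\frac12$. Hence
$$P(N_-\le k)\le2P(N_+\le k)\le2P(A_*).$$

Suppose finally that $x<\mu/10$. If $j$ is bounded, B1 and B2 bound $p$ away from 0 and there is nothing to prove. So let $j$ be large. Then $I\asymp x^2/\mu\asymp2^j$ and $x\ge\kappa2^j$. Choose $A_*$ with $x_*$ within 1 of the infimum of $x$ over the group, and put $S(m,D)=\sigma(N_m(D)-m|D|)$. The union lies in the event that $S(m,D)>x_*-2$ for some $n_-\le m\le n_+$ and some box $C_-\subset D\subset C_+$.

We apply a first passage argument to one parameter at a time, as is usual for multiparameter maximal inequalities (compare Wichura [18]). By right continuity and monotone convergence, we may restrict the faces of $D$ to finite grids that include the faces of $C_\pm$. We claim that fixing one parameter at its outer value costs at most a factor 2 in probability, provided the threshold $z>0$ is lowered to

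(d) $\quad(1-2\delta)z-(6\delta\mu_+)^{1/2}.$

Start with $m$. Stop at the first $m$ for which some $S(m,D)$ exceeds $z$, and select such a $D$. Then $S(n_+,D)-S(m,D)$ has conditional mean 0 and variance at most $\delta\mu_+$. Chebyshev's inequality gives the claim.

Now let $m=n_+$, drop it from the notation, and suppose that some faces have already been fixed. Consider a further face, say the upper one in the first coordinate. Reveal the sample points, with their indices, in $V_t=C_+\cap\{u_1\le t\}$ as $t$ increases through its grid. Stop at the first $t$ at which the maximum of $S$, over the admissible boxes with this face at $t$, exceeds $z$. Let $D$ be a maximizer, and let $D'$ be $D$ with this face moved out to that of $C_+$.

Given what has been revealed, $N_{n_+}(D'\setminus D)$ is binomial with parameters
$$n_+-N_{n_+}(V_t)\quad\text{and}\quad q=|D'\setminus D|/(1-|V_t|)\le2\delta.$$
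So $S(D')-S(D)$ has conditional mean $-qS(V_t)$ and variance at most $n_+q\le3\delta\mu_+$. The box $V_t$ is itself admissible, so $S(V_t)\le S(D)$. The conditional mean of $S(D')$ is therefore at least $(1-2\delta)S(D)>(1-2\delta)z$. Chebyshev's inequality again gives the claim. Lower faces are treated symmetrically.

Since $(\delta\mu_+)^{1/2}\le K2^{-j}x_*$ and $x_*\ge\kappa2^j$, the $2d+1$ steps (d) bound the probability of the union by
$$2^{2d+1}P\{S(n_+,C_+)\ge(1-K2^{-j})x_*\}.$$
By B1 and B3 this is at most $K\Psi((1-K2^{-j})I_*)$. As $I_*\asymp2^j$, it is at most $K\Psi(I_*)\le KP(A_*)$. The upper bound follows.

*The lower bounds.* Choose finitely many members of $\mathscr F$ from distinct cells, and let $W$ be the number that occur. We can make $EW\ge\Sigma/2$ if $\Sigma$ is finite, and $EW$ arbitrarily large otherwise. We shall show that

(e) $\quad EW^2\le(1+\varepsilon)(EW)^2+K\varepsilon^{-1}EW\qquad(0<\varepsilon\le1).$

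Since $P(W>0)\ge(EW)^2/EW^2$, the choices $\varepsilon=1$ and $\varepsilon=\min(1,(EW)^{-1/2})$ then give the two remaining bounds.

From now on $A$ and $B$ run over the chosen members. We use the notation of Inequality 3, without assuming $n\le m$. Call a pair *near* if $r\ge15/16$, and *far* otherwise.

*Far pairs.* Take a geometric mean of the bounds from (a) and (b), with exponents $\frac34$ and $\frac14$. For a far pair this gives
$$P(A\cap B)-(1+\varepsilon)\pi^2\le K\varepsilon^{-1}\pi r^{3/2}e^{-\kappa(J_A+J_B)}.$$
Also $2\pi\le P(A)(b/a)^{1/2}+P(B)(a/b)^{1/2}$. By symmetry, the far pairs are accounted for in (e) once we show that, for each $A$ and $j$,

(f) $\quad\displaystyle\sum_{B\text{ of level }j}r^{3/2}(b/a)^{1/2}\le K2^{(2d+1)j}.$

Indeed, the right side is summable against $\exp(-\kappa2^j)$.

Group the $B$'s by the 0-addresses of $(0,m],D_1,\dots,D_d$. Each group has at most $2\cdot2^{(2d+1)j}$ members. We have
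$$r\le2\min(n/m,m/n)^{1/2}\max\{|C\cap D|(ab)^{-1/2},(ab)^{1/2}\}.$$
The factor involving $m$ has a bounded sum over dyadic ranges. Each term of the maximum is a product over the coordinates, so consider coordinate $i$ and sides $D_i$ with $2^l\le|D_i|<2^{l+1}$, where $l\le0$. Put $v_l=2^l/|C_i|$. There are at most $K2^{-l}$ such addresses, and at most $K(1+1/v_l)$ of them belong to intervals meeting $C_i$. The two terms therefore contribute at most constant multiples of
$$\sum_l(1+v_l^{-1})\min(v_l,v_l^{-1})^{3/4}v_l^{1/2}\qquad\text{and}\qquad\sum_{l\le0}2^{-l}(2^l|C_i|)^{3/4}v_l^{1/2}.$$
Both sums are bounded, which proves (f).

*Near pairs.* We first show that, for each $A$ and $0<u\le1/16$,

(g) $\quad\#\{B\text{ of level }j:\ r\ge1-u\}\le K(1+2^ju)^{2d+1}.$

Suppose that $\rho\ge1-u$, where for the moment we allow $u\le\frac14$. Then $\min(n/m,m/n)\ge1-2u$, and
$$1-2u\le\gamma^2=\Big(1-\frac{|C\setminus D|}{a(1-b)}\Big)\Big(1-\frac{|D\setminus C|}{b(1-a)}\Big),$$
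with both factors in $[0,1]$. Hence $|C\cap D|\ge(1-2u)\max(a,b)$, and the same relation holds for each pair of sides. So $|D_i|\asymp|C_i|$, and the endpoints of $D_i$ are within $6u|C_i|$ of those of $C_i$. Counting addresses gives the bound in (g) for these $B$.

If $B$ and $B'$ both have $\rho\le-1+u$, then their counts have mutual correlation at least $1-4u$, by the triangle inequality in $L^2$. The bound just proved, centered at one of them, completes the proof of (g).

Every near pair has $\mu_A\asymp\mu_B$. For $\rho>0$ we have just seen this. For $\rho<0$ we have $m\asymp n$ and $\gamma^2\le ab/((1-a)(1-b))$, which forces $a,b\ge\frac13$.

It follows that there is a constant $j_0$ such that a near pair with $j_B>j_A+j_0$ has $I_B\ge4I_A$. To see this, note that $x_B\le\lambda x_A$ with $\lambda\ge1$ implies $J_B\le K\lambda^2J_A$, while $x_B\ge\lambda x_A$ implies $I_B\ge\kappa\lambda I_A$ by B2. For such a pair, B1 and B2 give
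$$P(A\cap B)\le e^{-I_B}\le e^{-2I_A}e^{-I_B/2}\le KP(A)e^{-J_B/4}.$$
By (g), the sum of this over $B$ is at most $KP(A)$.

For near pairs with $|j_A-j_B|\le j_0$, use (b) and $2\pi\le P(A)+P(B)$. By (g), for each $A$ and each of the boundedly many levels $j$ involved,
$$\sum_{B\text{ near, of level }j}e^{-\kappa(1-r)2^j}\le K\sum_{i\ge1}(1+i)^{2d+1}e^{-\kappa(i-1)}\le K.$$
So all near pairs, including the diagonal, contribute at most $K\,EW$ to $EW^2$. This proves (e), and with it Inequality 2. $\square$
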